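# The coverage of one interpolated confidence bound for an extreme quantile characterizes the maximum domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymptotic confidence intervals for a quantile of order $\beta_n$, with $n\beta_n\to c\in(0,\infty)$, are derived by assuming that the distribution of the $n$ independent observations lies in a maximum domain of attraction. We show that this assumption is necessary for interpolated bounds. Take a convex combination of at least two upper order statistics of fixed ranks, with possibly random weights converging to positive constants. Its probability of falling below the quantile has a limit strictly between two explicit Poisson probabilities if and only if the distribution lies in a maximum domain of attraction. This single limit determines the extreme value index, and no regularity of the distribution is assumed. For continuous and strictly increasing distribution functions, we deduce that the domain of attraction condition is equivalent to the convergence in law of the studentized extreme order statistic, and to the consistency of extremal subsampling for all intermediate subsample sizes. Positivity of the weights cannot be dropped: for some arbitrarily small values of $c$, the characterization fails for a bound that extrapolates beyond the maximum.

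**Keywords:** Extreme quantile; coverage probability; maximum domain of attraction; self-normalization; converse theorem.

## 1 Introduction

Consider independent real random variables $X_1,\dots,X_n$ with common distribution function $F$, survival function $\bar F=1-F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Unless otherwise stated, $F$ is arbitrary. Write
$$Q(\beta)=\inf\{x:\bar F(x)\le\beta\},\qquad \beta\in(0,1).$$
Throughout, $(\beta_n)$ is a sequence in $(0,1)$ with $n\beta_n\to c\in(0,\infty)$, so that $Q(\beta_n)$ lies at the edge of the sample.

For $\xi\in\mathbb R$, let $G_\xi(x)=\exp\{-(1+\xi x)^{-1/\xi}\}$ and $e_\xi(x)=\int_0^xe^{\xi t}dt$. The maximum domain of attraction (MDA) $\mathcal D(\xi)$ consists of the $F$ for which $F^n(a_nx+b_n)\to G_\xi(x)$ for some $a_n>0$ and $b_n$. With $g(s)=Q(e^{-s})$, this is equivalent [13, Theorem 1.1.6] to the existence of a positive function $a$ such that
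$$\lim_{s\to\infty}\frac{g(s+x)-g(s)}{a(s)}=e_\xi(x),\qquad x\in\mathbb R.\tag{1}$$

Several confidence intervals for $Q(\beta_n)$ rest on (1). Gardes, Maistre and Podgorny [10] rescale two upper order statistics by estimated factors. They obtain the nominal coverage when these estimators are accurate enough, which they verify for the moment estimator under a second-order condition and $\xi>-1/2$. Chernozhukov and Fernández-Val [5] studentize an order statistic by a spacing and find critical values analytically or by subsampling. Müller and Wang [16] use the joint limit law of a fixed number of upper order statistics.

Condition (1) is restrictive, and these methods appear to need much less. A confidence bound only requires one probability to converge, and studentization removes the norming constants from the problem. One may therefore hope for validity on a larger class of distributions.

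We prove that, for bounds that interpolate between upper order statistics, there is no larger class. The simplest case of Theorem 1 reads as follows.

> *A distribution function belongs to an MDA if and only if*
> $$\mathbb P\Big(\frac{X_{n,n}+X_{n-1,n}}2\le Q(1/n)\Big)$$
> *converges to a limit in $(1/e,2/e)$. The limit is a strictly decreasing function of the extreme value index.*

The closest earlier converses known to us are those of Smid and Stam [18] for quotients of upper order statistics, and their versions for ordered Poisson points by Kevei and Mason [15] and Ipsen, Maller and Resnick [14]. They assume that a whole distribution converges. Since a quotient is not location invariant, they identify regularly varying tails but do not characterize the Gumbel domain. Here only one number is assumed to converge, and every real $\xi$ is covered. For sums, converses for the Student statistic are due to Giné, Götze and Mason [11] and Chistyakov and Götze [6], and a converse for the bootstrap to Giné and Zinn [12]. Corollary 2 is a counterpart of these results for extremes.

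Theorem 1 is of Mercerian type, like the Drasin–Shea theorem ([9]; [4, Chapter 5]). That theory concerns linear convolutions, whereas a coverage probability depends nonlinearly on $Q$. We borrow comparison with test functions from the theory of viscosity solutions [8], and we compare a solution with its own translates as in the sliding method [3]. This gives a nonlinear analogue of the Choquet–Deny theorem [7], in which a quantile replaces the mean.

Section 2 contains the characterization and a version that is uniform over distributions. Section 3 gives the consequences for confidence intervals, and Section 4 treats extrapolated bounds. The proofs are in Section 5.

## 2 Interpolated confidence bounds

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit rate Poisson process. If $F$ is continuous, then for each fixed $j\ge0$,
$$\mathbb P\big(X_{n-j,n}\le Q(\beta_n)\big)\to q_j:=\mathbb P(\Gamma_{j+1}>c)=e^{-c}\sum_{i=0}^j\frac{c^i}{i!}.$$
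The coverage of a single order statistic thus carries no information on $F$, but it only reaches the levels $q_j$. The classical way to reach the levels in between is interpolation; see Beran and Hall [2] for central quantiles.

**Definition 1** *Fix $d\ge2$, integers $0\le j_1<\dots<j_d$, and positive numbers $w_1,\dots,w_d$ with sum one. An interpolated bound is a statistic*
$$W_n=\sum_{i=1}^d\widehat w_{i,n}X_{n-j_i,n},$$
*where the $\widehat w_{i,n}$ are nonnegative statistics with sum one and $\widehat w_{i,n}\to w_i$ in probability. Its coverage probability is $p_n(F)=\mathbb P(W_n\le Q(\beta_n))$.*

The weights may depend on the whole sample. Put $Z_i=\log(c/\Gamma_{j_i+1})$ and
$$\Pi(\xi)=\mathbb P\Big(\sum_{i=1}^dw_ie_\xi(Z_i)\le0\Big),\qquad \Pi(+\infty)=q_{j_1},\qquad\Pi(-\infty)=q_{j_d}.$$
By Lemma 1 below, $\Pi$ is a decreasing homeomorphism from $[-\infty,+\infty]$ onto $[q_{j_1},q_{j_d}]$.

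The two endpoints correspond to classes that are not domains of attraction. For continuous $F$ with right endpoint $x^*$, write $F\in\mathcal D(+\infty)$ if $x^*=\infty$ and $\bar F$ is slowly varying. Write $F\in\mathcal D(-\infty)$ if $x^*<\infty$ and $x\mapsto\bar F(x^*-1/x)$ is slowly varying.

**Theorem 1** *Let $n\beta_n\to c\in(0,\infty)$ and let $W_n$ be an interpolated bound.*

*i) For every distribution function $F$ and every $\xi\in\mathbb R$,*
$$p_n(F)\to\Pi(\xi)\iff F\in\mathcal D(\xi).\tag{2}$$
*In particular, $F$ belongs to an MDA if and only if $p_n(F)$ has a limit in $(q_{j_1},q_{j_d})$.*

*ii) If $F$ is continuous, (2) also holds for $\xi=\pm\infty$. In this case $p_n(F)$ converges if and only if $F\in\mathcal D(\xi)$ for some $\xi\in[-\infty,+\infty]$.*

The implication from right to left is standard, and the content of the theorem is the converse. It shows, for instance, that a persistent periodic oscillation of the tail can never cancel in the coverage probability.

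The same phenomenon occurs over a bounded range of sample sizes, uniformly in $F$.

**Theorem 2** *Take constant weights $\widehat w_{i,n}=w_i$ in Definition 1. For all $\varepsilon,K>0$ there exist $\delta>0$, $\Lambda>1$ and $n_0$ such that the following holds for every $F$, every $n\ge n_0$ and every $\xi\in[-K,K]$. If*
$$|p_m(F)-\Pi(\xi)|\le\delta\quad\text{for all integers }m\in[n/\Lambda,\Lambda n],$$
*then*
$$\inf_{a>0,\ b\in\mathbb R}\ \sup_x|F^n(ax+b)-G_\xi(x)|\le\varepsilon.$$

The constants depend on the ranks, the weights and $(\beta_n)$. They come from a compactness argument and are not explicit.

## 3 Consequences for confidence intervals

### 3.1 Exact coverage at one level

**Corollary 1** *Let $q_j<p<q_{j+1}$. There is a decreasing homeomorphism $\omega_p:\mathbb R\to(0,1)$ with the following property. For any $F$ and any $[0,1]$-valued statistics $\widehat w_n$ converging in probability to a constant $w\in(0,1)$,*
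$$\mathbb P\big(\widehat w_nX_{n-j,n}+(1-\widehat w_n)X_{n-j-1,n}\le Q(\beta_n)\big)\to p\iff F\in\mathcal D\big(\omega_p^{-1}(w)\big).$$

Consider the setting of the simulations in [10], where $\beta_n=1/n$ and the left bound has level $p=0.975$. Here $q_2\approx0.920$ and $q_3\approx0.981$. Some fixed weighted average of $X_{n-2,n}$ and $X_{n-3,n}$ is therefore an asymptotically exact left bound if and only if $F$ belongs to an MDA. In that case one can take $\widehat w_n=\omega_p(\widehat\xi_n)$, for any consistent estimator $\widehat\xi_n$. This needs neither a second-order condition nor $\xi>-1/2$.

The convergence of the weights is essential. For every continuous $F$ and large $n$, the intermediate value theorem gives a weight $w_n(F)$ with coverage exactly $p$. By Corollary 1, these calibrating weights can converge in $(0,1)$ only if $F$ belongs to an MDA.

### 3.2 Studentization and subsampling

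Let $F$ be continuous and let $S_n$ be any positive random variables. If $(W_n-Q(\beta_n))/S_n$ has a limit law with no atom at zero, then $p_n(F)$ converges. Hence no choice of studentization produces such a limit outside the classes $\mathcal D(\xi)$, $\xi\in[-\infty,+\infty]$.

For studentization by a spacing, the two boundary classes are excluded as well. Fix $0\le j<k$ and put
$$T_n=\frac{X_{n-j,n}-Q(\beta_n)}{X_{n-j,n}-X_{n-k,n}},\qquad H_n(t)=\mathbb P(T_n\le t).$$
Extremal subsampling, in the manner of [5], estimates $H_n(t)$ by the proportion $\widehat H_{n,m}(t)$ of subsamples of size $m$ whose order statistics satisfy
$$\frac{X^*_{m-j,m}-X_{n-\lfloor n\beta_m\rfloor,n}}{X^*_{m-j,m}-X^*_{m-k,m}}\le t.$$

**Corollary 2** *Assume that $F$ is continuous, and strictly increasing on $\{0<F<1\}$. The following are equivalent.*

*i) $F\in\mathcal D(\xi)$ for some $\xi\in\mathbb R$.*

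*ii) $T_n$ converges in distribution to a real random variable.*

*iii) $\|\widehat H_{n,m_n}-H_n\|_\infty\to0$ in probability for every sequence with $m_n\to\infty$ and $m_n/n\to0$.*

Other centerings within the range of the upper order statistics give nothing new. Suppose that $T_n$, with constants $b_n$ in place of $Q(\beta_n)$, has a limit law $H$ that is continuous at zero, with $0<H(0)<1$. Then $n\bar F(b_n)$ has a limit in $(0,\infty)$, and Corollary 2 applies with $\beta_n=\bar F(b_n)$.

## 4 Extrapolated bounds

A right confidence bound often has to exceed $X_{n,n}$, and a linear bound then has a negative weight. The simplest example is the Robson–Whitlock statistic $2X_{n,n}-X_{n-1,n}$ [17]. On every MDA, its probability of falling below $Q(c/n)$ has a limit in $(0,e^{-c})$. The converse can fail.

**Theorem 3** *For every $c_0>0$ there exist $c\in(0,c_0)$ and a distribution function $F$, with a positive continuous density on $(0,\infty)$, such that $F\notin\mathcal D(\xi)$ for all $\xi\in[-\infty,+\infty]$, while*
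$$\mathbb P\big(2X_{n,n}-X_{n-1,n}\le Q(c/n)\big)$$
*converges to a limit in $(0,e^{-c})$.*

In terms of $T_n$ with $(j,k)=(0,1)$, a nontrivial limit of $H_n(t)$ at a single point $t\in(0,1)$ forces (1), whereas a nontrivial limit at $t=-1$ need not.

## 5 Proofs

We may take $X_i=Q(U_i)$ with independent standard uniform $U_i$. Put
$$s_n=-\log\beta_n,\qquad Z^n_i=\log(\beta_n/U_{j_i+1,n}).$$
Then $Q(\beta_n)=g(s_n)$ and $X_{n-j_i,n}=g(s_n+Z_i^n)$. By Rényi's representation, $Z^n$ converges in law to $Z=(Z_1,\dots,Z_d)$.

The density of $Z$ is positive and continuous on the open cone $\mathcal C=\{z_1>\dots>z_d\}$. Scalars are added to vectors, and real functions are applied to vectors, coordinate by coordinate. Since $Z$ has a density, the law of $s+Z$ is continuous in $s$ for the total variation distance. Moreover,
$$\epsilon(R):=\mathbb P\big(\max_i|Z_i|\ge R\big)\le\mathbb P(\Gamma_1\le ce^{-R})+\mathbb P(\Gamma_{j_d+1}\ge ce^R)=O(e^{-R}).\tag{3}$$
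Finally, let
$$M_\xi(z)=e_\xi^{-1}\Big(\sum_iw_ie_\xi(z_i)\Big).$$
This mean is continuous and strictly increasing in each coordinate. It satisfies $M_\xi(0)=0$ and $M_\xi(z+t)=M_\xi(z)+t$.

### 5.1 Preliminary results

**Lemma 1** *The function $\Pi$ is continuous on $[-\infty,+\infty]$. For every $K>0$ there is $c_K>0$ such that $\Pi(\eta)-\Pi(\eta')\ge c_K(\eta'-\eta)$ whenever $-K\le\eta<\eta'\le K$.*

**Proof** – We have $\Pi(\xi)=\mathbb P(M_\xi(Z)\le0)$. The level sets of $M_\xi$ are Lebesgue null, by translation equivariance. Also, $M_\xi(z)$ is continuous in $\xi$, with limits $z_1$ at $+\infty$ and $z_d$ at $-\infty$. Continuity of $\Pi$ follows by dominated convergence.

Let $\lambda_z(t)=\log\sum_iw_ie^{tz_i}$. Then $M_\xi(z)=\int_0^1\lambda_z'(t\xi)dt$, so $\partial_\xi M_\xi(z)=\int_0^1t\lambda_z''(t\xi)dt$ is positive and continuous on $\mathbb R\times\mathcal C$. Restrict $(z_2-z_1,\dots,z_d-z_1)$ to a fixed compact set of positive measure compatible with $z\in\mathcal C$. The values of $z_1$ for which $M_\eta(z)\le0<M_{\eta'}(z)$ then form an interval, contained in a fixed bounded set, of length at least a constant times $\eta'-\eta$. The density of $Z$ is bounded below on this region, which gives the inequality. $\square$

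Fix $p\in(0,1)$. For a nondecreasing $h:\mathbb R\to\mathbb R$, write $Y_s=\sum_iw_ih(s+Z_i)$. We call $h$ a *solution* if, at each continuity point $s$ of $h$,
$$\mathbb P(Y_s<h(s))\le p\le\mathbb P(Y_s\le h(s)).\tag{4}$$
Translates and increasing affine images of solutions are solutions.

**Lemma 2** *Every solution is continuous. A finite pointwise limit of solutions is a solution.*

**Proof** – Let $s'<s<s''$, where $s'$ and $s''$ are continuity points. By (4) and monotonicity,
$$\mathbb P(Y_{s''}<h(s+))\le p\le\mathbb P(Y_{s'}\le h(s-)).$$
Let $s',s''\to s$. Continuity in total variation gives $\mathbb P(h(s-)<Y_s<h(s+))=0$. On the other hand, for each $t>0$ the event $\{t>Z_1>0>Z_2,\ Z_d>-t\}$ has positive probability. On this event, $Y_s$ tends uniformly to $w_1h(s+)+(1-w_1)h(s-)$ as $t\to0$. Hence $h(s-)=h(s+)$.

Thus (4) holds at every $s$, and the second assertion follows from the portmanteau theorem. $\square$

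In the next two lemmas, $\xi\in\mathbb R$ is fixed and $M=M_\xi$. Let $\mathcal U$ be the set of nondecreasing maps $u$ from $\mathbb R$ onto $\mathbb R$ such that $e_\xi\circ u$ is a solution. This set is stable under translation of the argument and under addition of constants.

Call $y$ *regular* for $u\in\mathcal U$ if $\{z\in\mathcal C:M(u(z))=y\}$ is Lebesgue null. All but countably many $y$ are regular. A regular $y$ is attained by $u$ at exactly one point $\ell(y)$, and (4) becomes
$$\mathbb P\big(M(u(\ell(y)+Z))\le y\big)=p.\tag{5}$$

**Lemma 3** *Let $u_1\le u_2$ belong to $\mathcal U$, and put*
$$O_y=\{z\in\mathcal C:M(u_1(z))<y<M(u_2(z))\}.$$
*If $O_y$ is Lebesgue null for one $y$, then $u_1=u_2$.*

**Proof** – The sets $O_y$ are open, so they are empty as soon as they are null. Put $N(a,b)=M(a,b,\dots,b)$ and choose $\kappa>0$ such that $N(\kappa,-1)<0<N(1,-\kappa)$. Let $S$ be the union over $x$ of the open intervals $(u_1(x),u_2(x))$. We first show that
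$$O_y=\emptyset\ \Longrightarrow\ S\cap(y-\kappa,y+\kappa)=\emptyset.\tag{6}$$
If the intersection is not empty, there are $x$ and $a$ with $u_1(x)<a<u_2(x)$ and $0<|a-y|<\kappa$.

Suppose $a>y$. Choose $b\in(y-1,y)$ with $N(a,b)=y$, and then $x'$ with $u_2(x')=b$. We have $x'<x$ and
$$N(u_1(x),u_1(x'))<y<N(u_2(x),u_2(x')).$$
Suppose $a<y$. Choose $b\in(y,y+1)$ with $N(b,a)=y$, and then $x'$ with $u_1(x')=b$. We have $x'>x$ and
$$N(u_1(x'),u_1(x))<y<N(u_2(x'),u_2(x)).$$
In both cases the strict inequalities defining $O_y$ hold at a point of the closure of $\mathcal C$. By continuity $O_y\ne\emptyset$, which proves (6).

Now let $O_y$ be empty, and let $y'\in(y-\kappa,y+\kappa)$ be regular for both functions. If $u_1(s)=y'$, then (6) forces $u_2(s)=y'$. By (5), the nested events $\{M(u_i(s+Z))\le y'\}$, $i=1,2$, both have probability $p$. Hence $O_{y'}$ is null, and so empty. Repeating this in both directions, with steps larger than $\kappa/2$, gives $S=\emptyset$. $\square$

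**Lemma 4** *Let $u\in\mathcal U$ satisfy*
$$\sup_x|u(x+L)-u(x)-L|=o(L)\quad\text{as }L\to\infty\text{ through powers of }2.\tag{7}$$
*Then $u(x)-x$ is constant.*

**Proof** – Fix $\tau>0$. Let $\mathcal Y$ be the dense set of $y$ such that $y$ and $y+\tau$ are both regular, and put
$$\delta=\inf_{y\in\mathcal Y}\{\ell(y+\tau)-\ell(y)\}\ge0.$$
Then
$$u(x+\delta)-\tau\le u(x)\quad\text{for all }x.\tag{8}$$
Indeed, a point $y\in\mathcal Y$ with $u(x)<y<u(x+\delta)-\tau$ would satisfy $\ell(y)>x$ and $\ell(y+\tau)<x+\delta$.

Choose $y_m\in\mathcal Y$ with $\delta_m=\ell(y_m+\tau)-\ell(y_m)\to\delta$, and set $v_m=u(\ell(y_m)+\cdot)-y_m$. By (7), these functions are locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to some $v$. This limit satisfies (7), so $v\in\mathcal U$ by Lemma 2.

Equation (5) at $y_m$ and at $y_m+\tau$, together with continuity in total variation, gives
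$$\mathbb P\big(M(v_m(Z))\le0\big)=p=\mathbb P\big(M(v_m(Z+\delta_m))\le\tau\big)=\mathbb P\big(M(v_m(Z+\delta))\le\tau\big)+o(1).$$
By (8), the first event is contained in the last. Therefore
$$\mathbb P\big(M(v_m(Z+\delta))-\tau\le0<M(v_m(Z))\big)\to0.$$
By Fatou's lemma, $O_0$ is null for the pair $u_1=v(\cdot+\delta)-\tau\le u_2=v$. Lemma 3 yields $v(\cdot+\delta)=v+\tau$. Thus $\delta>0$ and $v(x)/x\to\tau/\delta$, so (7) forces $\delta=\tau$. Now (8) reads $u(x+\tau)\le u(x)+\tau$.

Next define $\delta$ as the supremum instead of the infimum. It is finite by (7), and inequality (8) is reversed. The same argument, with the roles of $u_1$ and $u_2$ exchanged, gives $u(x+\tau)\ge u(x)+\tau$. Since $\tau$ is arbitrary, the lemma follows. $\square$

**Lemma 5** *Let $F$ be continuous, so that $g$ is strictly increasing, and put*
$$R_s(l,r)=\frac{g(s+r)-g(s)}{g(s)-g(s-l)}.$$
*Then $F\in\mathcal D(+\infty)$ if and only if $R_s(l,r)\to\infty$ as $s\to\infty$, for all $l,r>0$. Likewise, $F\in\mathcal D(-\infty)$ if and only if $R_s(l,r)\to0$ for all $l,r>0$.*

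**Proof** – Inversion exchanges slow and rapid variation of monotone functions [4, Section 2.4]. So $F\in\mathcal D(+\infty)$ means that $g\to\infty$ and $g(s+r)/g(s)\to\infty$ for all $r>0$. Similarly, $F\in\mathcal D(-\infty)$ means that $x^*<\infty$ and $(x^*-g(s))/(x^*-g(s-l))\to0$ for all $l>0$. These properties imply the stated limits.

Conversely, sum the unit increments of $g$ and compare with a geometric series. If $R_s(1,1)\to\infty$, this gives $g\to\infty$ and $g(s)\sim g(s)-g(s-1)$. If $R_s(1,1)\to0$, it gives $x^*<\infty$ and $x^*-g(s)\sim g(s+1)-g(s)$. The limits of $R_s(1,r)$ and of $R_s(l,1)$, respectively, complete the proof. $\square$

### 5.2 Proofs of main results

Theorems 1 and 2 rest on the following statement.

**Proposition 1** *Let $F_m$ be distribution functions, $n_m\to\infty$ and $\xi\in\mathbb R$. Assume that, for every integer sequence $(\nu_m)$ with $\log(\nu_m/n_m)$ bounded, we have $p_{\nu_m}(F_m)\to\Pi(\xi)$ and $\widehat w_{i,\nu_m}\to w_i$ in probability under $F_m$. Then there exist $a_m'>0$ and $b_m'$ such that $F_m^{n_m}(a_m'x+b_m')\to G_\xi(x)$ uniformly in $x$.*

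**Proof** – Put $p=\Pi(\xi)$ and $g_m(x)=Q_m(e^{-x}\beta_{n_m})$, where $Q_m$ is the quantile function of $F_m$. On any compact set, $g_m$ is defined for large $m$.

Given a bounded sequence $(t_m)$, take $\nu_m=\lfloor n_me^{t_m\pm r_m}\rfloor$ with $r_m\downarrow0$ slowly enough. Then $t_m'=\log(\beta_{n_m}/\beta_{\nu_m})$ satisfies $t_m'-t_m\to0$, and we can arrange either $t_m'>t_m$ or $t_m'<t_m$ for large $m$. By assumption,
$$\mathbb P\Big(\sum_i\widehat w_{i,\nu_m}\,g_m(t_m'+Z_i^{\nu_m})\le g_m(t_m')\Big)\to p.\tag{9}$$

*Step 1: comparison of adjacent increments.* Call $(\eta,\eta',R)$ *admissible* if $\eta<\xi<\eta'$ and
$$\epsilon(R)<\min\{\Pi(\eta)-p,\ p-\Pi(\eta')\}.$$
By Lemma 1, any $\eta<\xi<\eta'$ can be completed to an admissible triple. Fix such a triple, $x\in\mathbb R$ and $l,r>0$. Write $\Delta_+=g_m(x+r)-g_m(x)$ and $\Delta_-=g_m(x)-g_m(x-l)$. We claim that, for large $m$,
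$$|e_\eta(-l-R)|\,\Delta_+\ge e_\eta(r-R)\,\Delta_-\qquad\text{if }r>R,\tag{10}$$
$$|e_{\eta'}(R-l)|\,\Delta_+\le e_{\eta'}(r+R)\,\Delta_-\qquad\text{if }l>R.\tag{11}$$

To prove (10), choose $\psi_m=\mu_m+\sigma_me_\eta(\cdot-x)$, with $\sigma_m\ge0$, such that
$$\psi_m(x-l-R)=g_m(x-l),\qquad\psi_m(x+r-R)=g_m(x+r).$$
If $g_m(x)\le\psi_m(x)$, then $\Delta_+\ge\sigma_me_\eta(r-R)$ and $\Delta_-\le\sigma_m|e_\eta(-l-R)|$, so (10) holds.

Suppose instead that $g_m(x)>\psi_m(x)$ along a subsequence. The supremum of $g_m-\psi_m$ over $[x-l-R,x+r]$ is then positive. By monotonicity, $g_m\le\psi_m$ on the two end intervals of length $R$. Hence a maximizing sequence has a limit point $t_m\in[x-l,x+r-R]$, and
$$g_m(t_m+z)\le g_m(t_m+)+\sigma_me^{\eta(t_m-x)}e_\eta(z),\qquad|z|\le R.$$
Take $t_m'>t_m$ in (9), and put $\zeta=t_m'-t_m+Z^{\nu_m}$, which converges in law to $Z$. The event in (9) occurs whenever $\max_i|\zeta_i|\le R$ and $\sum_i\widehat w_{i,\nu_m}e_\eta(\zeta_i)\le0$. This gives $p\ge\Pi(\eta)-\epsilon(R)$, contrary to admissibility.

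To prove (11), choose $\psi_m=\mu_m+\sigma_me_{\eta'}(\cdot-x)$ such that
$$\psi_m(x-l+R)=g_m(x-l),\qquad\psi_m(x+r+R)=g_m(x+r).$$
If $g_m(x)\ge\psi_m(x)$, then (11) holds. If this fails along a subsequence, then $\sigma_m>0$. Minimizing $g_m-\psi_m$ over $[x-l,x+r+R]$ gives $t_m\in[x-l+R,x+r]$ with
$$g_m(t_m+z)\ge g_m(t_m-)+\sigma_me^{\eta'(t_m-x)}e_{\eta'}(z),\qquad|z|\le R.$$
Taking $t_m'<t_m$ in (9) now gives $p\le\Pi(\eta')+\epsilon(R)$, again a contradiction.

*Step 2: compactness.* Fix an admissible triple $(\eta_0,\eta_0',R_0)$ and put $a_m=g_m(2R_0)-g_m(-2R_0)$. If $a_m=0$ infinitely often, (9) gives $p\ge1-\epsilon(R_0)$, which is impossible. So
$$h_m=(g_m-g_m(0))/a_m$$
is defined for large $m$. Inequality (11) with $x=0$, $l=2R_0$, and inequality (10) with $x=0$, $r=2R_0$, show that $(h_m)$ is bounded at each point.

By Helly's theorem, every subsequence has a further subsequence converging pointwise to a nondecreasing $h$ with
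$$h(0)=0,\qquad h(2R_0)-h(-2R_0)=1.\tag{12}$$
The function $h$ satisfies (10) and (11) for every admissible triple and every $x$.

If $x_m\to x$ and $h$ is continuous at $x$, then $h_m(x_m)\to h(x)$. Apply (9) with $t_m=s$, a continuity point of $h$. The extended continuous mapping theorem and the portmanteau theorem give (4). Thus $h$ is a solution, and it is continuous by Lemma 2.

*Step 3: growth of $h$.* We show that an increasing affine image of $h$ equals $e_\xi\circ u$, for a function $u$ satisfying (7).

Suppose $\xi>0$ and take $\eta>0$. Letting $l\to\infty$ in (10) shows that $h(-\infty)$ is finite. For $H=h-h(-\infty)$, the same limit in (10) and (11) gives
$$e^{\eta(L-R)}H(x)\le H(x+L)\le e^{\eta'(L+R)}H(x),\qquad L>R.$$
Since $h$ is not constant, $H>0$ everywhere. As $\eta$ and $\eta'$ may be arbitrarily close to $\xi$, the function $u=\xi^{-1}\log H$ satisfies (7).

Suppose $\xi<0$ and take $\eta'<0$. Letting $r\to\infty$ in (11) shows that $h(+\infty)$ is finite. For $H=h(+\infty)-h$ we obtain
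$$e^{|\eta'|(L-R)}H(x)\le H(x-L)\le e^{|\eta|(L+R)}H(x),\qquad L>R.$$
Again $H>0$, and $u=\xi^{-1}\log H$ satisfies (7).

Suppose $\xi=0$. By (3) and Lemma 1, the triple $(-L^{-3/2},L^{-3/2},L^{1/2})$ is admissible for large $L$. Put $A_L(x)=(h(x+L)-h(x))/L$. Inequalities (10) and (11) with $l=r=L$ give $A_L(x+L)=(1+O(L^{-1/2}))A_L(x)$. Hence
$$A_{2L}(x)=(1+O(L^{-1/2}))A_L(x),$$
uniformly in $x$. These errors are summable over powers of $2$. Along such $L$, there is therefore a finite $A(x)\ge0$ with $A_L(x)=(1+O(L^{-1/2}))A(x)$, uniformly in $x$.

For fixed $x<x'$, apply (11) at the point $x+L$ with $l=L$ and $r=x'-x$. It gives
$$h(x'+L)-h(x+L)=O(L^{1/2})A_L(x).$$
Thus $A_L(x')-A_L(x)\to0$, and $A$ is constant. It is positive because $h$ is not constant. So $u=h/A$ satisfies (7).

*Step 4: conclusion.* In each case $u$ is continuous and, by (7), onto. Hence $u\in\mathcal U$, and Lemma 4 shows that $h$ is an increasing affine image of $e_\xi$. By (12), it does not depend on the subsequence. After multiplying $a_m$ by a constant, we have $h_m\to e_\xi$ locally uniformly.

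Under $F_m$, the variable $(X_{n_m,n_m}-g_m(0))/a_m$ therefore converges in law to
$$e_\xi(\log(c/\Gamma_1))=c^\xi e_\xi(-\log\Gamma_1)+e_\xi(\log c).$$
Since $e_\xi(-\log\Gamma_1)$ has the continuous distribution function $G_\xi$, the proposition follows. $\square$

#### 5.2.1 Proof of Theorem 1

*Part i).* If $F\in\mathcal D(\xi)$, the convergence in (1) is locally uniform. Then $(W_n-g(s_n))/a(s_n)$ converges in law to $\sum_iw_ie_\xi(Z_i)$, which has no atom at zero. So $p_n(F)\to\Pi(\xi)$. The converse is Proposition 1 with $F_m=F$ and $n_m=m$.

*Part ii).* Since $g$ is strictly increasing,
$$\{Z_1^n\le0\}\subset\{W_n\le g(s_n)\}\subset\{Z_d^n\le0\}.\tag{13}$$
All limit points of $p_n(F)$ thus lie in $[q_{j_1},q_{j_d}]$, and only the two endpoints remain to be treated.

Let $F\in\mathcal D(+\infty)$. By Lemma 5, for large $n$ we have $W_n>g(s_n)$ on $\{Z_1^n>r,\ Z_d^n>-l,\ \widehat w_{1,n}\ge w_1/2\}$. Letting $r\to0$ and $l\to\infty$ gives $p_n(F)\to q_{j_1}$. If $F\in\mathcal D(-\infty)$, then for large $n$ we have $W_n<g(s_n)$ on $\{Z_1^n<r,\ Z_d^n<-l,\ \widehat w_{d,n}\ge w_d/2\}$. Letting $r\to\infty$ and $l\to0$ gives $p_n(F)\to q_{j_d}$.

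Conversely, suppose $p_n(F)\to q_{j_1}$. By (13), $\mathbb P(Z_1^n>0,\ W_n\le g(s_n))\to0$. We claim that, for all $b,l>0$ and all large $s$,
$$g(s+b)-g(s)\ge\tfrac12w_d\{g(s)-g(s-l)\}.\tag{14}$$
Otherwise, take arbitrarily large $s$ violating (14), and $n$ with $s_n\in[s,s+b/4]$. On the event
$$\{0<Z_1^n<b/2,\ Z_d^n<-l-b,\ \widehat w_{d,n}\ge w_d/2\}$$
we have $W_n<g(s)\le g(s_n)$. Its probability stays away from zero, a contradiction.

Apply (14) with $b=r/N$ and with $l+r$ in place of $l$, at the points $s+ib$, $0\le i<N$. Summing gives $R_s(l,r)\ge Nw_d/2$ for large $s$. Since $N$ is arbitrary, Lemma 5 gives $F\in\mathcal D(+\infty)$.

If $p_n(F)\to q_{j_d}$, then $\mathbb P(Z_d^n\le0,\ W_n>g(s_n))\to0$. Use $s_n\in[s-b/4,s]$ and the event $\{-b/2<Z_d^n<0,\ Z_1^n>r+b,\ \widehat w_{1,n}\ge w_1/2\}$. This gives, for large $s$,
$$g(s)-g(s-b)\ge\tfrac12w_1\{g(s+r)-g(s)\}.$$
Summing as before yields $R_s(l,r)\to0$, so $F\in\mathcal D(-\infty)$. $\square$

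#### 5.2.2 Proof of Theorem 2

If the statement fails, there are $F_m$, $n_m\ge m^2$ and $\xi_m\in[-K,K]$ that satisfy the hypothesis with $\delta=1/m$ and $\Lambda=m$ but violate the conclusion. Along a subsequence, $\xi_m\to\xi$. Then $\Pi(\xi_m)\to\Pi(\xi)$, so Proposition 1 applies. Since $G_{\xi_m}\to G_\xi$ uniformly, this is a contradiction. $\square$

### 5.3 Proof of Corollary 1

Write $\Pi(\xi,w)$ for the function $\Pi$ associated with the ranks $(j,j+1)$ and the weights $(w,1-w)$. For fixed $w$, it decreases continuously and strictly from $q_{j+1}$ to $q_j$ as a function of $\xi$, by Lemma 1. The same holds in $w$ for fixed $\xi$, because $M_\xi(z)$ increases strictly from $z_2$ to $z_1$ and $Z$ has a positive density on $\mathcal C$.

The equation $\Pi(\xi,w)=p$ therefore defines a decreasing bijection $w=\omega_p(\xi)$ from $\mathbb R$ onto $(0,1)$, which is necessarily a homeomorphism. The result follows from Theorem 1 i). $\square$

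### 5.4 Proof of Corollary 2

Take $(j_1,j_2)=(j,k)$. For every real $t$, almost surely,
$$T_n\le t\iff(1-t)X_{n-j,n}+tX_{n-k,n}\le Q(\beta_n).\tag{15}$$
Since $F$ is continuous, this linear combination has no atoms, and $H_n$ is continuous.

*i) implies ii) and iii).* By (1),
$$H_n(t)\to H(t):=\mathbb P\big((1-t)e_\xi(Z_1)+te_\xi(Z_2)\le0\big),$$
and $H$ is a continuous distribution function. This proves ii).

Let $m=m_n$. Since $n\beta_m\to\infty$,
$$X_{n-\lfloor n\beta_m\rfloor,n}=g(s_m+o_{\mathbb P}(1))=g(s_m)+o_{\mathbb P}(a(s_m)).$$
With probability tending to one, $\widehat H_{n,m}(t)$ thus lies between the two U-statistics obtained with the centerings $g(s_m)\pm\varepsilon a(s_m)$. Their variances are at most $m/n$. Their means tend to $H(t)$ as $n\to\infty$ and then $\varepsilon\to0$. Hence $\widehat H_{n,m}(t)\to H(t)$ in probability. The convergence is uniform by monotonicity and the continuity of $H$.

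*ii) implies i).* Choose a continuity point $t\in(0,1)$ of the limit law. By (15) and Theorem 1 ii), $F\in\mathcal D(\xi)$ for some $\xi\in[-\infty,+\infty]$.

If $\xi=+\infty$, then on $\{-3<Z_2^n<Z_1^n<-1\}$ we have $T_n\le-R_{s_n+Z_1^n}(2,1)\to-\infty$. If $\xi=-\infty$, then on $\{1<Z_2^n<Z_1^n<3\}$ we have $T_n\ge1/R_{s_n+Z_2^n}(1,2)\to\infty$. Both cases contradict tightness.

*iii) implies ii).* For fixed $m>k$, the empirical quantile $X_{n-\lfloor n\beta_m\rfloor,n}$ converges in probability to $Q(\beta_m)$. The same bracketing by U-statistics gives $\|\widehat H_{n,m}-H_m\|_\infty\to0$ in probability.

Suppose that $(H_n)$ is not Cauchy in the uniform norm. Then there is $\varepsilon>0$ such that $\limsup_n\|H_n-H_m\|_\infty>\varepsilon$ for every $m$. Choose increasing integers $N_m\ge m^2$ with
$$\|H_{N_m}-H_m\|_\infty>\varepsilon,\qquad\mathbb P\big(\|\widehat H_{N_m,m}-H_m\|_\infty>\varepsilon/2\big)<1/2.$$
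The sequence defined by $m_n=m$ for $N_m\le n<N_{m+1}$ contradicts iii). So $H_n$ converges uniformly, and its limit is a distribution function. $\square$

### 5.5 Proof of Theorem 3

We perturb the exponential distribution periodically. The perturbation is found by a Lyapunov–Schmidt reduction and a winding number argument, in the spirit of the topological approach to Hopf bifurcation [1].

*Step 1: the equation.* Let $E$ be the Banach space of real $2\pi$-periodic $C^1$ functions, with norm $\|\phi\|=\|\phi\|_\infty+\|\phi'\|_\infty$. For $\theta\in[1,2]$ and $\|\phi\|<1/8$, define
$$\bar F(y)=\exp\{-y-\phi(2\theta y)+\phi(0)\},\qquad y\ge0.$$
This distribution has a positive continuous density on $(0,\infty)$. Put
$$\Phi(t,a)=c\exp\{a+\phi(t)-\phi(t-2\theta a)\},\qquad\Psi(t,a)=\exp\{-\Phi(t,2a)\}.$$
With $b=Q(c/n)$ and $t=2\theta b$, we have $n\bar F(b-a)=\Phi(t,a)$ for $0\le a\le b$. Integrating over the position $b-a$ of the maximum gives
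$$\mathbb P(2X_{n,n}-X_{n-1,n}\le b)=\Big(1-\frac cn\Big)^n-\int_0^{b/2}\partial_a\Phi(t,a)\Big(1-\frac{\Phi(t,2a)}n\Big)^{n-1}da.$$
By dominated convergence, this equals $e^{-c}-J(t)+o(1)$, where
$$J(t)=\int_0^\infty\Psi\,\partial_a\Phi\,da.$$
Since $0<\Psi<e^{-\Phi}$ for $a>0$, we have $0<J<e^{-c}$.

If $\phi$ is not constant, then $g(s)-s$ is periodic and not constant. Letting $s$ run through multiples of the period shows that (1) fails, as do both limits in Lemma 5. It therefore suffices to find a nonconstant $\phi$ for which $J$ is constant.

*Step 2: linearization.* Since $\Phi(t,0)=c$, integration by parts gives
$$J'(t)=\int_0^\infty(\partial_t\Psi\,\partial_a\Phi-\partial_a\Psi\,\partial_t\Phi)\,da,$$
first for smooth $\phi$ and then for all $\phi$ by approximation.

The integrands of $J$ and $J'$ are smooth functions of the values of $\phi$ and $\phi'$ at $t$, $t-2\theta a$ and $t-4\theta a$. These functions, and their first two derivatives in those values, decay doubly exponentially in $a$, locally uniformly in $(\theta,c)$. Thus $J\in E$ depends continuously on $(\phi,\theta,c)$. It is also twice differentiable in $\phi$, with a second derivative that is bounded when $(\theta,c)$ stays in a compact set.

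Write $D(a)=\phi(t)-\phi(t-2\theta a)$. After an integration by parts, the derivative of $J$ at zero in the direction $\phi$ is
$$\int_0^\infty c^2e^{3a}\exp(-ce^{2a})\{2D(a)-D(2a)\}\,da.$$
Let $A$ have density proportional to $e^{3a}\exp(-ce^{2a})$ on $(0,\infty)$. Then, for constants $J_0$ and $\kappa_c>0$,
$$J=J_0+\kappa_c\{\mathcal L\phi+\mathcal N(\phi)\},\qquad\mathcal L\phi(t)=\mathbb E[\phi(t)-2\phi(t-2\theta A)+\phi(t-4\theta A)].$$
Here $\mathcal N(0)=0$ and, locally uniformly in $(\theta,c)$,
$$\|\mathcal N(\phi)-\mathcal N(\tilde\phi)\|\le C(\|\phi\|+\|\tilde\phi\|)\|\phi-\tilde\phi\|.\tag{16}$$

The variable $V=ce^{2A}$ has the Gamma$(3/2,1)$ law conditioned to exceed $c$. The operator $\mathcal L$ multiplies the $m$th Fourier coefficient by $\chi_c(m\theta)$, where
$$\chi_c(s)=1-2c^{is}\rho_c(s)+c^{2is}\rho_c(2s),\qquad\rho_c(s)=\mathbb EV^{-is}.$$
As $c\to0$, $\rho_c$ converges uniformly on $\mathbb R$ to $\rho(s)=\Gamma(3/2-is)/\Gamma(3/2)$. We have
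$$|\rho(s)|^2=\frac{1+4s^2}{\cosh(\pi s)},$$
which decreases on $[2,\infty)$. Since $\cosh\pi<11.6$ and $\cosh2\pi>267$,
$$|\rho(1)|>0.65,\qquad|\rho(s)|<0.26\quad\text{for }|s|\ge2.\tag{17}$$

*Step 3: a winding number.* Put
$$\chi(\theta,\psi)=1-2\rho(\theta)e^{i\psi}+\rho(2\theta)e^{2i\psi}.$$
By (17), the middle term dominates the sum of the other two when $\theta=1$, and the first term does so when $\theta=2$. Hence the loop $\psi\mapsto\chi(\theta,\psi)$ winds once around zero for $\theta=1$, and not at all for $\theta=2$.

If $\chi(\theta,\psi)=0$, combining this equation with its conjugate gives
$$(1-|\rho(2\theta)|^2)^2=4\,|\rho(\theta)-\overline{\rho(\theta)}\rho(2\theta)|^2.$$
Both sides are real analytic in $\theta$, and they differ for large $\theta$. So only finitely many $\theta\in[1,2]$ occur, each with at most two values of $e^{i\psi}$.

Choose $\psi_0$ such that $\chi(\cdot,\psi_0)$ has no zero on $[1,2]$, and let $\mathcal R=[1,2]\times[\psi_0,\psi_0+2\pi]$. The contributions of the sides $\psi=\psi_0$ and $\psi=\psi_0+2\pi$ cancel, so $\chi$ has winding number $\pm1$ along $\partial\mathcal R$.

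For $(\theta,\psi)\in\mathcal R$, set $c=\exp\{(\psi-2\pi N)/\theta\}$, so that $c^{i\theta}=e^{i\psi}$. Fix the integer $N$ so large that:

- $c<c_0$ on $\mathcal R$;
- $\chi_c(\theta)$ does not vanish on $\partial\mathcal R$ and has winding number $\pm1$ there;
- $|\chi_c(m\theta)|\ge0.2$ on $\mathcal R$ for all $|m|\ge2$, which is possible by (17).

*Step 4: solution of the equation.* Let $E_2\subset E$ consist of the functions whose Fourier coefficients of orders $0$ and $\pm1$ vanish, and let $P_2$ be the Fourier projection onto $E_2$.

The operator $\mathcal L$ is the identity plus a convolution with an integrable periodic function. This convolution is compact and depends continuously on $(\theta,\psi)$ in operator norm. By Step 3, $\mathcal L$ is injective on $E_2$. By the Fredholm alternative it is invertible there, and its inverse is continuous and bounded over $\mathcal R$.

By (16) and the contraction principle, for small $\varepsilon>0$ the equation
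$$v=-\mathcal L^{-1}P_2\,\mathcal N(\varepsilon\cos+v)$$
has a solution $v\in E_2$ that depends continuously on $(\theta,\psi)$, with $\|v\|=O(\varepsilon^2)$ uniformly on $\mathcal R$. For $\phi=\varepsilon\cos+v$, all Fourier coefficients of $J$ of order $|m|\ge2$ vanish. The coefficient of order one equals
$$\tfrac12\kappa_c\,\varepsilon\,\{\chi_c(\theta)+O(\varepsilon)\}.$$
It is continuous on $\mathcal R$ and, for small $\varepsilon$, has nonzero winding number along $\partial\mathcal R$. It therefore vanishes at some point of $\mathcal R$. At that point the real function $J$ is constant, while $\phi$ is not. $\square$
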